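# The Optimal Scaled Mutual Coherence Determines the Spark of Every Cographic Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao introduced the optimal scaled mutual coherence $\mu_*(A)$, the infimum of the mutual coherence of $WA$ over nonsingular matrices $W$, and showed that $1+1/\mu_*(A)$ is a lower bound for the spark of $A$. We prove that this bound is exact, and that the infimum is attained, for every cographic matrix with nonzero columns. This class contains the cycle matrices of all bridgeless graphs and the incidence matrices of all loopless planar graphs that have a cycle. The proof rests on a simultaneous version of Menger's theorem: a connected graph is $k$-edge-connected if and only if its cycles can be weighted so that every edge receives total weight one and every pair of edges receives total weight at most $1/(k-1)$. As an application, after one scaling, orthogonal matching pursuit recovers all vectors whose sparsity is below half the spark of a cographic matrix. We also show that the bound can miss the spark by an unbounded factor for incidence matrices of nonplanar graphs.

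## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank less than $n$, with nonzero columns $a_1,\dots,a_n$. A basic task in compressed sensing is to certify that a solution of
$$Ax=b$$
has fewer nonzero components than every other solution. Write $\|x\|_0$ for the number of nonzero components of $x$. The two classical certificates use $\mathrm{Spark}(A)$, the least size of a linearly dependent set of columns, and the mutual coherence
$$\mu(A)=\max_{i\ne j}\frac{|a_i^Ta_j|}{\|a_i\|_2\|a_j\|_2}.$$

**Theorem 1.1** ([5]). *A solution with $\|x\|_0<\mathrm{Spark}(A)/2$ is the unique sparsest solution. Moreover, $\mathrm{Spark}(A)\ge 1+1/\mu(A)$.*

Multiplying the system by a nonsingular matrix preserves the spark but may change the coherence. This led Zhao [20] to define the *optimal scaled mutual coherence*
$$\mu_*(A)=\inf\{\mu(WA):\ W\in\mathbb R^{m\times m}\text{ is nonsingular}\}.$$

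**Theorem 1.2** ([20, Theorem 4.2]). *We have $\mu_*(A)>0$ and*
$$1+\frac1{\mu_*(A)}\le \mathrm{Spark}(A).\tag{1}$$

The scalings tried in [20] are random, diagonal, or taken from the singular value decomposition. Later work studies scalings of random matrices [2] and computes scalings numerically [14, 17]. These results show that scaling can reduce the coherence. Since the coherence sees only two columns at a time, however, one would expect a gap to remain in (1), except for very symmetric matrices. We ask: *Is there a broad class of matrices for which the optimal scaling closes the gap completely?*

We find such a class among the matrices arising from graphs. Our main result (Theorem 4.3) states that *every cographic matrix satisfies*
$$\mathrm{Spark}(A)=1+\frac1{\mu_*(A)},$$
*and an optimal scaling exists.* For a cycle matrix the spark is the edge connectivity of the graph, and for a planar incidence matrix it is the girth. Both quantities are therefore determined by pairwise angles.

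The closest earlier results that we know of are the following. For incidence matrices, recovery by $\ell_1$-minimization is governed exactly by the cycles of the graph [9, 19]. For the cycle matrix of a $k$-edge-connected graph, Menger's theorem gives, for each edge, a vector in the row space that equals $1$ on this edge and has absolute value at most $1/(k-1)$ elsewhere. This is a certificate of the type studied in [8]. A scaling requires much more, because these $n$ vectors must be the rows of one positive semidefinite matrix. Such a matrix can be obtained by reweighting the edges as in [1], so that each lies in a random spanning tree with probability at most $2/k$, and then orthonormalizing the rows. That argument guarantees only the coherence $2/(k-2)$, and so loses half of the spark.

To reach the exact value, we prove that one weighting of the cycles provides a fractional Menger system for all edges at once (Theorem 3.2). The case $k=2$ follows from Seymour's theorem on sums of circuits [15]. To our knowledge the statement is new for $k\ge3$.

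The construction uses Fiedler's identity between the bordered Laplacian and the bordered resistance matrix [7]. The border vector is the resistance curvature of [4], and the change of distinguished vertex in Lemma 2.5 is closely related to Fiedler's theory of totally hyperacute simplices [7] and to the circle inversion in [3]. The idea of seeking a quantity independent of a deleted vertex was suggested by the completion invariance of Feynman periods (see [13]). The new ingredients are the cycle weights (6) and the bound for pairs of edges.

Section 2 constructs these weights, and Section 3 derives the simultaneous Menger theorem. Section 4 proves the main result and gives applications. Section 5 shows that it does not extend to all incidence matrices.

## 2 Cycle weights via random spanning trees

Graphs are finite and may have loops and parallel edges. A *cycle* is the edge set of a connected subgraph with all degrees equal to two, so a loop or a pair of parallel edges is a cycle. For a graph $G=(V,E)$ we put $N=|V|$. If $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ is the set of edges with exactly one end in $S$. The set of edges with both ends in $S$ is $E[S]$. We write $c(F)=\sum_{e\in F}c_e$, and $M[S]$ denotes a principal submatrix. The empty determinant is $1$.

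### 2.1 Networks and cycle weights

**Definition 2.1.** *A network is a loopless graph with $N\ge2$ vertices and positive edge capacities $c_e$ such that every cut has capacity at least $1$, and $c(\delta(\{v\}))=1$ for every vertex $v$. It is strict if $c(\delta(S))>1$ whenever $2\le|S|\le N-2$.*

Summing over the vertices of $S$ gives
$$2c(E[S])=|S|-c(\delta(S)).\tag{2}$$

**Definition 2.2.** *For nonnegative weights $y(\gamma)$ on the cycles $\gamma$ of a graph, put*
$$y[e]=\sum_{\gamma\ni e}y(\gamma),\qquad y[e,f]=\sum_{\gamma\ni e,f}y(\gamma).$$

We recall some facts about spanning trees. Let $H$ be a connected simple graph on a set $U$, $|U|\ge2$, with positive conductances $t_e$ and weighted Laplacian $L$. Put $\tau=\sum_T\prod_{e\in T}t_e$, where the sum is over spanning trees, and choose a random spanning tree $T$ with probability $\tau^{-1}\prod_{e\in T}t_e$. The effective resistance matrix $R$ has entries $R_{uv}=L^+_{uu}+L^+_{vv}-2L^+_{uv}$, which are positive for $u\ne v$.

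**Theorem 2.3.** (i) (Kirchhoff; see [11, Chapter 4].) *We have $\operatorname{adj}L=\tau\mathbf 1\mathbf 1^T$ and $\Pr(uv\in T)=t_{uv}R_{uv}$. For a path $P$, the matrix-tree theorem applied to $H/P$ gives*
$$\Pr(P\subseteq T)=\tau^{-1}\det L[U\setminus V(P)]\prod_{e\in P}t_e.$$

(ii) ([6]; see also [1] and [3, Theorem 2.10].) *Suppose positive numbers $z_e$ on the edges of a simple graph on $U$ satisfy $z(E[U])=|U|-1$, and $z(E[S])<|S|-1$ for all $S\subsetneq U$ with $|S|\ge2$. Then the graph is connected, $z$ lies in the relative interior of its spanning tree polytope, and there are positive conductances with $\Pr(e\in T)=z_e$ for all $e$.*

(iii) (Wilson [18].) *Conditionally on $uv\in T$, the forest $T-uv$ can be generated as follows. Start with the isolated vertices $u,v$. Taking the vertices in any order, run a random walk from each, with transition probabilities proportional to the conductances, until it meets the current forest, and add its loop erasure to the forest.*

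### 2.2 A pair of inverse matrices

In this subsection $(G,c)$ is a simple strict network with $N\ge3$. We set $c_{uv}=0$ if $u$ and $v$ are not adjacent.

**Lemma 2.4.** *The graph $G-r$ is connected for every vertex $r$. There are symmetric matrices $M,D$ indexed by $V$ such that*
$$MD=I,\qquad D_{uu}=0,\qquad D_{uv}>0\ \text{ and }\ M_{uv}D_{uv}=c_{uv}\quad(u\ne v).\tag{3}$$

*Proof.* Fix any vertex $r$, let $U=V\setminus\{r\}$, and put $p_u=c_{ru}$ for $u\in U$. Then $\mathbf 1^Tp=1$. By (2) and strictness, $z=2c$ satisfies the hypothesis of Theorem 2.3(ii) on $G-r$. Hence $G-r$ is connected and has conductances with $t_{uv}R_{uv}=2c_{uv}$ on its edges.

Let $\zeta$ be the vector of diagonal entries of $L^+$. Then $R=\zeta\mathbf 1^T+\mathbf 1\zeta^T-2L^+$. Since $L\mathbf 1=0$ and $LL^+=I-\mathbf 1\mathbf 1^T/|U|$, there is a vector $q$ with $-\frac12LR=I-q\mathbf 1^T$. The $u$th diagonal entry on the left is
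$$\frac12\sum_{v\in U}t_{uv}R_{uv}=\sum_{v\in U}c_{uv}=1-p_u.$$
Thus $q=p$, that is,
$$p\mathbf 1^T-\tfrac12LR=I.\tag{4}$$
Multiplying (4) on the left by $R$ shows that $Rp\mathbf 1^T$ is symmetric. Therefore $Rp=2\kappa\mathbf 1$ for some number $\kappa$. Listing $r$ first, define
$$M=\begin{bmatrix}-\kappa&p^T\\ p&-L\end{bmatrix},\qquad
D=\begin{bmatrix}0&\mathbf 1^T\\ \mathbf 1&R/2\end{bmatrix}.\tag{5}$$
Block multiplication gives $MD=I$. The other relations in (3) follow from the choice of $p$ and $t$. $\Box$

The vertex $r$ appears to play a special role in (5). The next lemma removes this asymmetry.

**Lemma 2.5.** *Let $M,D$ be as in Lemma 2.4, and let $s$ be any vertex. There is a positive diagonal matrix $\Lambda$ such that $\Lambda^{-1}M\Lambda^{-1}$ and $\Lambda D\Lambda$ have the form (5) with $s$ listed first. Here $p_u=c_{su}$, and $L,R$ are the Laplacian and resistance matrices of positive conductances on $G-s$. Moreover, $Rp$ is a constant vector, and $\Pr(f\in T)=2c_f$ for every edge $f$ of $G-s$.*

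*Proof.* Take $\Lambda_{ss}=1$ and $\Lambda_{uu}=1/D_{su}$ for $u\in U=V\setminus\{s\}$. The rescaled matrices still satisfy (3), and we call them $M,D$ again. Now $D_{su}=1$, so $M_{su}=c_{su}=p_u$.

For $u\in U$, the equation $(MD)_{us}=0$ reads $\sum_{v\in U}M_{uv}=0$. By (3), the off-diagonal entries of $M[U]$ are positive on the edges of $G-s$ and zero elsewhere. Hence $L=-M[U]$ is the Laplacian of $G-s$ with conductances $t_{uv}=M_{uv}$.

The block of $MD=I$ indexed by $U$ is $p\mathbf 1^T-LD[U]=I$. Let $\xi$ be the difference of the $u$th and $v$th coordinate vectors. Then $L(-D[U]\xi)=\xi$, so
$$R_{uv}=\xi^TL^+\xi=-\xi^TD[U]\xi=2D_{uv}.$$
This gives the form (5). Row $s$ of $MD=I$ shows that $Rp$ is constant. Finally, $\Pr(uv\in T)=t_{uv}R_{uv}=2M_{uv}D_{uv}=2c_{uv}$. $\Box$

### 2.3 Construction of the weights

**Theorem 2.6.** *Every network has nonnegative cycle weights $y$ such that*
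$$y[e]=c_e(1-c_e)\quad\text{for all }e,\qquad y[e,f]\le c_ec_f\quad\text{for all }e\ne f.$$
*If the network is strict, every cycle can be given positive weight.*

*Proof.* **Case 1: the network is simple and strict, and $N\ge3$.** With $M,D$ from Lemma 2.4, define
$$y(\gamma)=(-1)^{|\gamma|-1}\det D[V(\gamma)]\prod_{uv\in\gamma}M_{uv}.\tag{6}$$
The rescaling in Lemma 2.5 multiplies the determinant by $\prod_{u\in V(\gamma)}\Lambda_{uu}^2$. It divides the product over the edges by the same number, since every vertex of $\gamma$ has degree two. We may therefore evaluate (6) with any vertex $s$ distinguished.

Fix $s$ and use the notation of Lemma 2.5. Since $\det L=0$, expansion of the bordered determinant gives
$$\det M=-p^T\operatorname{adj}(-L)\,p=(-1)^{N-1}\tau.$$
A cycle $\gamma$ through $s$ consists of two edges $si,sj$ and a path $P$ from $i$ to $j$ in $G-s$. Jacobi's identity for complementary minors gives
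$$\det D[V(\gamma)]=\frac{\det M[V\setminus V(\gamma)]}{\det M}
=(-1)^{|\gamma|-1}\,\frac{\det L[U\setminus V(P)]}{\tau}.$$
By Theorem 2.3(i), it follows that
$$y(\gamma)=p_ip_j\Pr(P\subseteq T)>0.\tag{7}$$
As $s$ was arbitrary, all cycles have positive weight.

Now let $e$ be any edge, write $e=si$, and distinguish $s$. For each $j\ne i$ in $U$, the tree $T$ contains exactly one path $T_{ij}$ from $i$ to $j$. So (7) gives $y[si,sj]=p_ip_j$ for every other edge $sj$ at $s$, and
$$y[e]=p_i\sum_{j\ne i}p_j=c_e(1-c_e).$$
It remains to treat an edge $f=uv$ of $G-s$. For such an edge, with $T_{ii}$ empty,
$$y[e,f]=c_e\sum_{j\in U}p_j\Pr(f\in T_{ij}).\tag{8}$$

Let $h(j)$ be the probability that the random walk on $G-s$ started at $j$ hits $u$ before $v$. Identity (4) holds for $s$ as well, and shows that $j\mapsto R_{jv}-R_{ju}$ is harmonic outside $\{u,v\}$. This function equals $R_{uv}$ at $u$ and $-R_{uv}$ at $v$. Hence
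$$h(j)=\frac12+\frac{R_{jv}-R_{ju}}{2R_{uv}}.$$
Since $Rp$ is constant, we obtain
$$\sum_{j\in U}p_jh(j)=\frac12.\tag{9}$$

Condition on $f\in T$. Then $f\in T_{ij}$ exactly when $i$ and $j$ lie in different components of $T-f$. Take independent walks from $i$ and $j$, each run until it hits $\{u,v\}$, and use them in this order for the first two steps of Theorem 2.3(iii). Suppose $i$ is attached to $u$ and $j$ to $v$. Then the first walk hits $u$ before $v$. The second reaches $v$ before meeting the first loop-erased path, which contains $u$, so it hits $v$ before $u$. This event thus has probability at most $h(i)(1-h(j))$. Interchanging $u$ and $v$, we get
$$\Pr(f\in T_{ij}\mid f\in T)\le h(i)(1-h(j))+(1-h(i))h(j).$$
By (9), the average of the right side with weights $p_j$ is $1/2$. Since $\Pr(f\in T)=2c_f$, equation (8) yields $y[e,f]\le c_ec_f$.

**Case 2: the network is simple.** If $N=2$, there is one edge, of capacity $1$, and there is nothing to prove. If $N\ge3$, give the complete graph on $V$ the capacities
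$$c^\varepsilon_{uv}=(1-\varepsilon)c_{uv}+\frac{\varepsilon}{N-1},\qquad 0<\varepsilon<1.$$
This is a strict network, because $|S|(N-|S|)>N-1$ for $2\le|S|\le N-2$. Case 1 gives weights $y^\varepsilon$ with $0<y^\varepsilon(\gamma)\le c^\varepsilon_e$ whenever $e\in\gamma$. Take a convergent subsequence as $\varepsilon\to0$. The limit vanishes on cycles that use an edge outside $G$, and it satisfies the required relations.

**Case 3: parallel edges are present.** Merge each parallel class $B$ into one edge of capacity $c(B)$, and take the weights already constructed for the resulting simple network. Lift each cycle by choosing, independently in each of its classes $B$, the edge $e\in B$ with probability $c_e/c(B)$. Distribute its weight among the lifts accordingly. In addition, give each parallel pair $\{e,f\}$ the weight $c_ec_f$. For $e\in B$ we have
$$y[e]=c_e(1-c(B))+c_e(c(B)-c_e)=c_e(1-c_e).$$
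For parallel edges, $y[e,f]=c_ec_f$. For $e\in B$ and $f\in B'\ne B$,
$$y[e,f]\le c(B)c(B')\cdot\frac{c_e}{c(B)}\cdot\frac{c_f}{c(B')}=c_ec_f.$$
Merging preserves strictness, so in a strict network all cycles receive positive weight. $\Box$

## 3 A simultaneous version of Menger's theorem

A $k$-regular, $k$-edge-connected graph becomes a network when every edge has capacity $1/k$. Other degrees are handled by expanding the vertices.

**Lemma 3.1.** *Let $G=(V,E)$ be $k$-edge-connected, with $k\ge2$ and $|V|\ge2$. There is a network $G'$ whose edge set contains $E$, such that $c_e=1/k$ for $e\in E$, and contracting all other edges of $G'$ gives $G$.*

*Proof.* Let $d_v$ be the degree of $v$, counting loops twice, and put $q=4\max_v d_v$. Replace $v$ by a cluster consisting of a set $Q_v$ of $q$ vertices and $d_v$ further vertices, called ports, one for each end of an edge at $v$. The edges are as follows.

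- Each edge of $E$ joins its two ports and has capacity $1/k$.
- Each port of $v$ is joined to each vertex of $Q_v$ with capacity $(1-1/k)/q$.
- Any two vertices of $Q_v$ are joined with capacity $\sigma_v/(q-1)$, where $\sigma_v=1-d_v(1-1/k)/q\ge3/4$.

The total capacity at every vertex is $1$, and contracting the new edges gives $G$.

Call a cut *light* if its capacity is less than $1$, and suppose that one exists. A light cut has at least two vertices on each side. Hence, if a vertex sends at least half of its capacity across a light cut, moving it to the other side gives another light cut.

No light cut has two or more vertices of $Q_v$ on each side, since these would contribute at least $\frac34\cdot\frac{2(q-2)}{q-1}\ge1$. A vertex separated from the rest of its set $Q_v$ sends at least $3/4$ across, so we may move it. After these moves no $Q_v$ is split. A port separated from its set $Q_v$ then sends at least $1-1/k\ge1/2$ across, so we may move it too. We arrive at a light cut that splits no cluster. It is a cut of $G$ with fewer than $k$ edges, a contradiction. $\Box$

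**Theorem 3.2.** *Let $k\ge2$ be an integer. A connected graph with at least two vertices is $k$-edge-connected if and only if it has nonnegative cycle weights $y$ with*
$$y[e]=1\quad\text{for all }e,\qquad y[e,f]\le\frac1{k-1}\quad\text{for all }e\ne f.\tag{10}$$

*Proof.* Suppose (10) holds, and let $e$ belong to a cut $F$. Every cycle through $e$ contains another edge of $F$. Hence
$$1=y[e]\le\sum_{f\in F\setminus\{e\}}y[e,f]\le\frac{|F|-1}{k-1},$$
and $|F|\ge k$.

Conversely, apply Theorem 2.6 to the network $G'$ of Lemma 3.1. Each edge of $E$ receives weight $(k-1)/k^2$, and each pair of such edges receives at most $1/k^2$. For a cycle $\gamma$ of $G'$, the set $\gamma\cap E$ has even degree at every vertex of $G$. Decompose it into edge-disjoint cycles of $G$, and add the weight of $\gamma$ to each of them. This preserves the weights of edges and does not increase the weights of pairs. Multiplication by $k^2/(k-1)$ gives (10). $\Box$

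For a single non-loop edge $e$, Menger's theorem provides $k-1$ cycles that pairwise share only $e$. Giving each the weight $1/(k-1)$ satisfies the conditions in (10) that involve $e$. Theorem 3.2 meets the conditions for all edges with the same weights.

## 4 Exactness of the scaled coherence bound

Orient the edges of a connected graph $G=(V,E)$ with $N\ge2$. Its *cut space* is
$$\mathcal B(G)=\{(\theta_{\mathrm{head}(e)}-\theta_{\mathrm{tail}(e)})_{e\in E}:\ \theta\in\mathbb R^V\},$$
which has dimension $N-1$. The orthogonal complement is spanned by the signed indicator vectors $\chi_\gamma\in\{0,\pm1\}^E$ of the cycles, each traversed in a chosen direction.

**Definition 4.1.** *A cycle matrix of $G$ is any matrix with null space $\mathcal B(G)$. A matrix is cographic if it is obtained from a cycle matrix by multiplying its columns by nonzero numbers.*

By the unique representability of binary matroids [12, Section 6.6], this includes every real matrix with dependent columns whose column matroid is cographic.

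The spark of a cographic matrix is the edge connectivity of $G$. Indeed, every cut supports a vector of $\mathcal B(G)$. Conversely, the support of the vector defined by a nonconstant $\theta$ contains $\delta(S)$, where $S$ is the set on which $\theta$ is largest. In particular, the columns are nonzero exactly when the edge connectivity is at least $2$.

### 4.1 The spark via an optimal scaling

The weights of Theorem 2.6 define a Gram matrix with the right entries. To obtain a nonsingular scaling we also need the right rank, which could be lost in the limit taken in Case 2. The next proposition avoids this loss by gluing along cuts of capacity $1$.

**Proposition 4.2.** *For every oriented network there are vectors $\phi_e$, $e\in E$, in a Euclidean space such that*

(i) *$\sum_ez_e\phi_e=0$ if and only if $z\in\mathcal B(G)$;*

(ii) *$\|\phi_e\|_2^2=c_e(1-c_e)$, and $|\phi_e^T\phi_f|\le c_ec_f$ for $e\ne f$.*

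*Proof.* If the network is strict, take the positive weights of Theorem 2.6 and put $\phi_e=(\sqrt{y(\gamma)}\,\chi_\gamma(e))_\gamma$. Then (ii) holds. Also, $\sum_ez_e\phi_e=0$ exactly when $z$ is orthogonal to every $\chi_\gamma$, which is (i).

We proceed by induction on $N$, noting that networks with $N\le3$ are strict. If the network is not strict, there is a cut $F=\delta(S)$ with $c(F)=1$ and $2\le|S|\le N-2$. Reversing an edge only changes the sign of its vector, so we may assume that all edges of $F$ leave $S$. Let $G_1$ and $G_2$ be obtained by shrinking $V\setminus S$ and $S$, respectively, to one vertex and deleting the resulting loops. Both are networks with fewer vertices, so both have vectors satisfying (i) and (ii).

In either family, $\sum_{g\in F}\phi_g=0$. Thus, for $g\in F$,
$$c_g(1-c_g)=-\sum_{g'\in F\setminus\{g\}}\phi_g^T\phi_{g'}\le\sum_{g'\in F\setminus\{g\}}c_gc_{g'}=c_g(1-c_g).$$
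Equality forces $\phi_g^T\phi_{g'}=-c_gc_{g'}$ for all distinct $g,g'\in F$. The two families therefore have the same Gram matrix on $F$. Its quadratic form is the variance with respect to the positive probability vector $(c_g)_{g\in F}$, so its rank is $|F|-1$.

Identify the two copies of the vectors $\phi_g$, $g\in F$, by an isometry of their spans, and call the common span $Z$. Place the orthogonal complements of $Z$ in the two spaces orthogonally to each other. This defines $\phi_e$ for all $e\in E$ and preserves inner products within each family.

For $g'\in F$ we have
$$\sum_{g\in F}\frac{\phi_g^T\phi_{g'}}{c_g}\,\phi_g=\phi_{g'}-c_{g'}\sum_{g\in F}\phi_g=\phi_{g'}.$$
Hence $\Pi=\sum_{g\in F}\phi_g\phi_g^T/c_g$ is the orthogonal projection onto $Z$. For $e\notin F$, this gives
$$\|\Pi\phi_e\|_2^2=\sum_{g\in F}\frac{(\phi_g^T\phi_e)^2}{c_g}\le c_e^2\sum_{g\in F}c_g=c_e^2.$$
If $e\in E[S]$ and $f\in E[V\setminus S]$, then $|\phi_e^T\phi_f|=|(\Pi\phi_e)^T\Pi\phi_f|\le c_ec_f$. This proves (ii).

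Every vertex of $G$ occurs in $G_1$ or $G_2$ with the same incident edges. The relations at the vertices span $\mathcal B(G)$, so every $z\in\mathcal B(G)$ is a relation among the $\phi_e$. If $G_i$ has $N_i$ vertices and $n_i$ edges, then $N_1+N_2=N+2$ and $n_1+n_2=|E|+|F|$. The vectors consequently span a space of dimension
$$(n_1-N_1+1)+(n_2-N_2+1)-(|F|-1)=|E|-N+1.$$
Their space of relations has dimension $N-1$ and must equal $\mathcal B(G)$. $\Box$

We can now prove the main result.

**Theorem 4.3.** *Let $A\in\mathbb R^{m\times n}$ be a cographic matrix with nonzero columns. Then*
$$\mathrm{Spark}(A)=1+\frac1{\mu_*(A)},$$
*and there is a nonsingular $W$ with $\mu(WA)=\mu_*(A)$. If $A$ is a cycle matrix, $W$ can be chosen so that all columns of $WA$ also have unit length.*

*Proof.* Scaling columns changes neither the spark nor $\mu(WA)$. So assume that $A$ is a cycle matrix of a graph $G$ with edge connectivity $k=\mathrm{Spark}(A)\ge2$. Apply Proposition 4.2 to the network $G'$ of Lemma 3.1, with an orientation extending that of $G$. Let $\Phi$ be the matrix with columns $k\phi_e/\sqrt{k-1}$, $e\in E$. These columns have unit length, and $\mu(\Phi)\le1/(k-1)$.

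A vector lies in the null space of $\Phi$ exactly when its extension by zeros lies in $\mathcal B(G')$. Such extensions come from the functions $\theta$ that are constant on each contracted cluster. Hence $\Phi$ has null space $\mathcal B(G)$, as does $A$.

In particular $\operatorname{rank}\Phi=\operatorname{rank}A\le m$, so after an isometry we may take the columns of $\Phi$ in $\mathbb R^m$. The map $Az\mapsto\Phi z$ is an isomorphism between the column spaces, and it extends to a nonsingular $W\in\mathbb R^{m\times m}$. Thus $\mu_*(A)\le\mu(WA)\le1/(k-1)$. Theorem 1.2 gives $\mu_*(A)\ge1/(k-1)$. $\Box$

**Remark 4.4.** For a cycle matrix, Theorem 4.3 guarantees that the semidefinite system
$$X\succ0,\qquad a_i^TXa_i=1,\qquad |a_i^TXa_j|\le\frac1{k-1}\quad(i\ne j)$$
is feasible. Any solution gives an optimal scaling $W=X^{1/2}$, so the cycles need not be enumerated.

**Example 4.5.** A triangle with every edge doubled has edge connectivity $4$. A cycle matrix and an optimal scaling of it are
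$$A=\begin{bmatrix}1&-1&0&0&0&0\\0&0&1&-1&0&0\\0&0&0&0&1&-1\\1&0&1&0&1&0\end{bmatrix},\qquad
W=\frac1{\sqrt3}\begin{bmatrix}\sqrt2&0&0&0\\0&\sqrt2&0&0\\0&0&\sqrt2&0\\-1&-1&-1&2\end{bmatrix}.$$
The unscaled coherence is $1/\sqrt2$. The singular value scaling of [20, Corollary 4.9], which makes the rows orthonormal, gives coherence $1/2$. The columns of $WA$ are unit vectors with pairwise inner products $\pm1/3$. The resulting lower bounds for the spark are $1+\sqrt2$, $3$ and $4$.

The difference between the last two scalings can be arbitrarily large.

**Example 4.6.** Let $k\ge4$. Take a path of length $\ell$, replace every edge by $k-2$ parallel edges, and join the ends by two further edges $e,f$. This graph has edge connectivity $k$. With unit conductances, the effective resistance $\rho$ between the ends satisfies $1/\rho=2+(k-2)/\ell$.

Let $\widehat A$ be a cycle matrix with orthonormal rows. Then $\widehat A^T\widehat A=I-B^T(BB^T)^+B$, where $B$ is the oriented incidence matrix. Its diagonal entries at $e,f$ are $1-\rho$, and its $(e,f)$ entry is $\pm\rho$. Therefore
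$$1+\frac1{\mu(\widehat A)}\le\frac1\rho=2+\frac{k-2}{\ell},\qquad\text{whereas}\qquad 1+\frac1{\mu_*(\widehat A)}=k.$$

### 4.2 Application

Suppose that the differences of unknown vertex values are measured along the edges of a graph, and that a few measurements contain arbitrary errors. The data are $d=z+x$, with $z\in\mathcal B(G)$ and $x$ sparse. For a cycle matrix $A$, the errors satisfy $Ax=Ad$. After scaling, a greedy method finds them throughout the range in which uniform recovery is possible.

**Corollary 4.7.** *Let $A$ and $W$ be as in Theorem 4.3. For every $x$ with $\|x\|_0<\mathrm{Spark}(A)/2$, orthogonal matching pursuit with the normalized columns of $WA$ recovers $x$ from $WAx$ in $\|x\|_0$ steps. No method recovers all vectors with at most $\lceil\mathrm{Spark}(A)/2\rceil$ nonzero components.*

*Proof.* By Tropp's theorem [16], orthogonal matching pursuit succeeds in $\|x\|_0$ steps whenever $\|x\|_0<(1+1/\mu(WA))/2$. This threshold is $\mathrm{Spark}(A)/2$. For the last claim, write a sparsest nonzero null vector as $x-x'$, with each of $x,x'$ supported on at most $\lceil\mathrm{Spark}(A)/2\rceil$ indices. Then $Ax=Ax'$. $\Box$

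Planar duality gives a geometric consequence.

**Corollary 4.8.** *Let $G$ be a connected loopless planar graph of finite girth $g$, with oriented incidence matrix $A$. Then $\mu_*(A)=1/(g-1)$. Moreover, the vertices of $G$ can be placed at linearly independent points of $\mathbb R^N$ so that all edges have unit length, and the angle $\vartheta$ between any two edges, adjacent or not, satisfies*
$$|\cos\vartheta|\le\frac1{g-1}.$$
*For every such graph this constant is best possible.*

*Proof.* The null space of $A$ is the cycle space of $G$, which is the cut space of a suitably oriented planar dual. Thus $A$ is a cycle matrix of the dual, and its spark is $g$. Take $W$ from Theorem 4.3 and place each vertex at the corresponding column of $W$. The edge vectors are the columns of $WA$. In any placement the $g$ edge vectors of a shortest cycle are dependent, so Theorem 1.1 rules out a smaller constant. $\Box$

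## 5 A limitation via the spectral gap

Every oriented incidence matrix is totally unimodular, and one might hope that this property suffices for equality in (1). It does not.

**Proposition 5.1.** *Let $A$ be the oriented incidence matrix of a connected simple $d$-regular graph, $d\ge2$, and let $\lambda$ be the second largest eigenvalue of its adjacency matrix. Then*
$$\mu_*(A)\ge\frac{d-2-\lambda}{2(d-1)}.$$

*Proof.* Let $W$ be nonsingular and put $\mu=\mu(WA)$. The nonzero eigenvalues of $L=AA^T$ are at least $d-\lambda$. Hence $L^2\succeq(d-\lambda)L$, and
$$\|WL\|_F^2\ge(d-\lambda)\|WA\|_F^2.$$
The column of $WL=(WA)A^T$ indexed by a vertex $v$ is a signed sum of the $d$ vectors $Wa_e$ with $e\ni v$. Its squared norm is at most $(1+(d-1)\mu)\sum_{e\ni v}\|Wa_e\|_2^2$. Summing over $v$ gives
$$\|WL\|_F^2\le2(1+(d-1)\mu)\|WA\|_F^2.$$
The two inequalities imply the claim. $\Box$

**Example 5.2.** For $K_{5,5}$ we have $d=5$ and $\lambda=0$. So $1+1/\mu_*(A)\le11/3$, while the spark is $4$. The $18$-regular Ramanujan graphs of [10] have $\lambda\le2\sqrt{17}$ and girth tending to infinity. For their incidence matrices, $1+1/\mu_*(A)<6$ although the spark is unbounded.

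## 6 Conclusions

For cographic matrices, the whole gap between the coherence bound and the spark can be removed by a nonsingular scaling. The reason is that the cycles of a $k$-edge-connected graph admit one weighting which provides a fractional Menger system for every edge. The result gives a characterization of edge connectivity and planar girth by angles, and an optimal recovery guarantee for orthogonal matching pursuit on the scaled systems. A large spectral gap prevents the same conclusion for general incidence matrices. We have not determined which other totally unimodular matrices satisfy (1) with equality. Incidence matrices of graphs without a $K_5$ minor are a natural next case.
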